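# The Exact Exponent of Iterated Sensitivity Trimming

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity trimming builds a deterministic coreset by discarding the least sensitive points and giving the rest one common weight. We determine how far it can go when exact sensitivities are recomputed after every deletion. For least squares with $d$ features, trimming $n$ points to $k$ has worst-case distortion
$$\Theta_d\Big((n/k)^{(1+\sqrt d)/2}\Big).$$
Multiplying the errors of individual deletions gives exponent $d+1$, while the best subset achieves exponent $1$. We also show that (i) an oracle with relative error $\eta$ gives exponent $\Theta(\sqrt d+\eta d)$, (ii) the square-root law extends to kernel ridge regression through the effective dimension, and (iii) it fails for logistic regression and linear SVM. All bounds are unconditional.

## 1 Introduction

A coreset for empirical risk minimization is a weighted subset of the data that approximates the loss of every hypothesis. The ADUWT algorithm of Alpay and Alpay [1] constructs one deterministically. It ranks the points once by sensitivity, removes the lowest-ranked ones within a total budget of $2\varepsilon/(1+\varepsilon)$, and rescales the rest. Its authors ask for tighter sensitivity oracles and for ways to control the errors that multiply under repeated reduction.

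We give trimming a perfect oracle and let it call that oracle after every deletion. A deletion among $j$ points can remove a fraction $D/j$ of the loss of some hypothesis, where $D$ is the total sensitivity. This suggests distortion $(n/k)^D$. We show that the estimate is essentially right for classification, but that for quadratic losses the exponent is only of order $\sqrt D$.

**Contributions.**

(i) **Exact exponent.** Matching upper and lower bounds with exponent $(1+\sqrt d)/2$ for least squares, for every $d$ (Thm. 3.4).

(ii) **Oracle precision.** Relative error $O(1/\sqrt d)$ is necessary and sufficient for an exponent of order $\sqrt d$ (Thm. 3.6).

(iii) **Size versus error.** The logarithm of the worst-case distortion, up to absolute constants, at all compression ratios (Prop. 3.7).

(iv) **Regularized models.** A dimension-free bound for kernel ridge regression, and exponent at least $D-2$ for logistic regression and SVM (Props. 4.2 and 4.4).

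## 2 Preliminaries: Sensitivity and Distortion

**Definition 2.1 (Sensitivity).** Given nonnegative losses $\ell_1,\dots,\ell_n$, write $L_S=L_\emptyset+\sum_{i\in S}\ell_i$ and $L=L_{[n]}$. The fixed penalty $L_\emptyset\ge0$ is zero unless specified. The sensitivity of $i\in S$ is
$$s_i(S)=\sup_{w:\,L_S(w)>0}\frac{\ell_i(w)}{L_S(w)}.$$
The total sensitivity of $S$ is $\sum_{i\in S}s_i(S)$.

**Definition 2.2 (Distortion).** Taking extrema over hypotheses with $L>0$, put
$$\kappa(S)=\frac{\sup L/L_S}{\inf L/L_S}.$$
Some multiple of $L_S$ is a $(1\pm\varepsilon)$-approximation of $L$ exactly when $\kappa(S)\le(1+\varepsilon)/(1-\varepsilon)$. Thus $\kappa$ already allows for the best uniform weight.

**Definition 2.3 (Quadratic instance).** Here $\ell_i(v)=\langle u_i,v\rangle^2$ and $L_\emptyset(v)=v^\top M_0v$ on $\mathbb R^q$, with $M_0\succeq0$. Write $M_S=M_0+\sum_{i\in S}u_iu_i^\top$. By restricting to its range, we assume that $M_{[n]}$ is invertible.

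Whenever $M_S$ is invertible,
$$s_i(S)=u_i^\top M_S^{-1}u_i,\qquad \det M_{S\setminus\{i\}}=(1-s_i(S))\det M_S,$$
and the total sensitivity is at most $q$.

Least squares has $\ell_i(w)=(y_i-\langle x_i,w\rangle)^2$ with $w\in\mathbb R^d$. It is the case $M_0=0$, $u_i=(x_i,-y_i)$, $q\le d+1$, because multiples of the vectors $(w,1)$ are dense in $\mathbb R^{d+1}$.

Logarithms are natural. Asymptotic constants are absolute unless subscripted.

## 3 Iterated Sensitivity Trimming

> **Algorithm 1: Iterated trimming**
>
> **Input:** losses $\ell_1,\dots,\ell_n$, target size $k$, precision $\eta\in[0,1]$.
>
> 1. **Initialize:** $S\gets[n]$.
> 2. **Rescore and trim:** while $|S|>k$, delete some $i\in S$ with $s_i(S)\le(1+\eta)\min_{j\in S}s_j(S)$.
> 3. **Return** $S$ with its best uniform weight.

Minimizing oracle values $\bar s_i\in[s_i,(1+\eta)s_i]$ implements step 2. A run with $\eta=0$ is *exact*. Our lower bounds for exact runs hold for every tie-breaking rule.

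Relabel the points so that $j$ is deleted from $[j]$, and put
$$\tau_j=s_j([j]),\qquad \mu_j=\min_{i\le j}s_i([j]),\qquad M_j=M_{[j]}.$$
Adding points cannot increase a sensitivity, so $\mu_j$ is nonincreasing in $j$. If every visited set has total sensitivity at most $D$, then $\mu_j\le D/j$.

**Lemma 3.1 (Compounding bound).** *For arbitrary losses and such an integer $D\le k$, an exact run has $\kappa\le\binom nD/\binom kD$.*

*Proof.* Multiply the inequalities $(1-D/j)L_{[j]}\le L_{[j-1]}\le L_{[j]}$ over $k<j\le n$. ∎

To improve this bound, we consider many deletions together.

**Lemma 3.2 (Window bound).** *In a quadratic instance, suppose that $M_b$ is invertible and $\tau_i\le1/2$ for $a<i\le b$. With sums over this window, define*
$$H=M_b^{-1/2}(M_b-M_a)M_b^{-1/2},\qquad E=\sum_i(\tau_i-\mu_b).$$

*(a) We have $(b-a)\mu_b\le\operatorname{tr}H\le\sum_i\tau_i$ and $\operatorname{tr}H^2\le2E+2\sum_i\tau_i^2$.*

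*(b) If $E\le1/8$, then $M_b\preceq8M_a$.*

*Proof.* (a) The trace of $H$ is $\sum_i s_i([b])$, and $\mu_b\le s_i([b])\le\tau_i$. Also $\det(I-H)=\prod_i(1-\tau_i)$. Since $-\log(1-z)$ is at least $z+z^2/2$ on $[0,1)$ and at most $z+z^2$ on $[0,1/2]$,
$$\operatorname{tr}H+\tfrac12\operatorname{tr}H^2\le\sum_i(\tau_i+\tau_i^2).$$
Now use the lower bound on $\operatorname{tr}H$.

(b) The matrix $G=(u_i^\top M_b^{-1}u_j)_{a<i,j\le b}$ has the same nonzero eigenvalues as $H$. Order its indices as $b,b-1,\dots,a+1$. The leading principal minor of $I-G$ ending at $i$ is $\det M_{i-1}/\det M_b$. Hence the Cholesky factorization $I-G=R^\top R$ has $R_{ii}^2=1-\tau_i$.

Column $i$ of $R$ has squared norm $1-s_i([b])$. The off-diagonal part of $R$ therefore has squared Frobenius norm $\sum_i(\tau_i-s_i([b]))\le E$. It follows that $\sigma_{\min}(R)\ge2^{-1/2}-8^{-1/2}=8^{-1/2}$, so $I-H\succeq I/8$. ∎

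Our main examples use the following *block data*. Let $d\ge2$, $\Pi=\mathbf 1\mathbf 1^\top/d$ and $\Pi^\perp=I-\Pi$. Choose positive sequences $A_1\le A_2\le\cdots$ and $B_1\ge B_2\ge\cdots$. Block $t$ consists of the $d$ points
$$x_{t,l}=\sqrt{A_t}\,\Pi e_l+\sqrt{B_t}\,\Pi^\perp e_l,\qquad l\in[d],$$
all with label $0$. The dataset consists of the first $n-1$ block points and an *anchor* $(x,y)=(0,1)$.

**Lemma 3.3 (Block sensitivities).** *Let $S$ consist of the anchor, blocks $1,\dots,t-1$, and a nonempty part of block $t$. Put*
$$\alpha=\frac{A_t}{\sum_{s\le t}A_s},\qquad\beta=\frac{B_t}{\sum_{s\le t}B_s},$$
*and suppose that $\alpha\le1/4$. Then the anchor has sensitivity $1$, and every sensitivity is at least $(d-1)\beta/d$. The points of block $t$ have a common sensitivity $\sigma\le((d-1)\beta+2\alpha)/d<1$. The sensitivity $\sigma'$ of any point in a block $s<t$ satisfies*
$$d(\sigma'-\sigma)\ge(1-2\alpha)(d-1)\beta\Big(\frac{B_s}{B_t}-1\Big)-(1+4\alpha)\alpha\Big(1-\frac{A_s}{A_t}\Big).\tag{1}$$

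*Proof.* The vector $u_i$ of the anchor is orthogonal to all the others. It has sensitivity $1$ and does not affect theirs.

Change coordinates so that the first $t$ complete blocks have $\sum xx^\top=I$. Blocks $t$ and $s$ become the columns of
$$V=\sqrt\alpha\,\Pi+\sqrt\beta\,\Pi^\perp,\qquad V'=\xi\sqrt\alpha\,\Pi+\zeta\sqrt\beta\,\Pi^\perp,$$
where $\xi=\sqrt{A_s/A_t}\le1$ and $\zeta=\sqrt{B_s/B_t}\ge1$. Let $Q\subsetneq[d]$ index the missing points of block $t$. By the Woodbury identity, a point $x$ of $S$ has sensitivity
$$\|x\|^2+(Vx)_Q^\top W(Vx)_Q,\qquad W=\big(I-(V^2)_{QQ}\big)^{-1}.$$
The first term is at least $(d-1)\beta/d$.

Monotonicity gives $\beta\le1/t\le\alpha$, so $V^2=\beta I+z\Pi$ with $z=\alpha-\beta\ge0$. By its Neumann series, $W$ is positive definite and entrywise nonnegative. Moreover, $\rho:=\mathbf 1^\top W\mathbf 1/d\le1/(1-\alpha)\le2$. For $l\notin Q$ we have $(V^2e_l)_Q=(z/d)\mathbf 1$, and so
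$$d\sigma=\alpha+(d-1)\beta+\rho z^2\le2\alpha+(d-1)\beta.$$

Next, $VV'=\zeta\beta I+z'\Pi$ with $z'=\xi\alpha-\zeta\beta$. Thus $(VV'e_l)_Q$ is $(z'/d)\mathbf 1$ plus a nonnegative vector. Using entrywise nonnegativity of $W$ if $z'\ge0$, and positive definiteness otherwise, we get
$$d\sigma'\ge\xi^2\alpha+(d-1)\zeta^2\beta+\rho\max(z',0)^2.$$
By convexity,
$$\max(z',0)^2-z^2\ge-2z\big(\alpha(1-\xi)+\beta(\zeta-1)\big).$$
Now (1) follows from $\rho z\le2\alpha$, $1-\xi\le1-\xi^2$ and $2(\zeta-1)\le\zeta^2-1$. ∎

Suppose a run on block data always deletes from the last nonempty block. Comparing $w=0$ with large multiples of $\mathbf 1$ gives
$$\kappa\ge\frac{\sum_{j=1}^{n-1}A_{\lceil j/d\rceil}}{\sum_{j=1}^{k-1}A_{\lceil j/d\rceil}}.\tag{2}$$
If $A_t=t^{c-1}$ with $1\le c\le d$, and $k\ge150d^2$, integral comparison and Bernoulli's inequality yield
$$\kappa\ge\Big(\frac{n-1}{k+d}\Big)^c\ge\Big(1-\frac{c(d+1)}k\Big)\Big(\frac nk\Big)^c>\frac12\Big(\frac nk\Big)^c.\tag{3}$$

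**Theorem 3.4 (Exact exponent).** *Let $\kappa_d(n,k)$ be the supremum of the distortion over exact runs on least-squares data with $d\ge1$ features. Put $\gamma=(1+\sqrt d)/2$. For $n\ge k\ge150d^2$,*
$$\frac12\Big(\frac nk\Big)^\gamma\le\kappa_d(n,k)\le\exp\Big(\frac{d+1}{\sqrt d}+\frac{50(d+1)^2}{\sqrt k}\Big)\Big(\frac nk\Big)^\gamma.$$
*Moreover, $\kappa_d(n,k)=\Theta_d((n/k)^\gamma)$ for all $n\ge k\ge d+1$.*

*Proof.* **Lower bound.** For $d=1$, the anchor and $n-1$ copies of $(1,0)$ give $\kappa=(n-1)/(k-1)$. For $d\ge2$, take block data with
$$A_t=t^{\gamma-1},\qquad B_t=t^{-1/2}.$$
Integral comparison gives $\alpha\le\gamma/t$ and $\beta\ge1/(2t-\sqrt t)$.

Assume inductively that all deletions so far came from the last nonempty block. Its index satisfies $t\ge144d\ge144\gamma^2$, so $\alpha\le1/4$ and
$$\frac{1-2\alpha}{1+4\alpha}\ge1-6\alpha\ge1-\frac1{2\sqrt t}.$$
For $s<t$, put $\theta=\log(t/s)$. Then $B_s/B_t-1>\theta/2$ and $1-A_s/A_t\le(\gamma-1)\theta$. Since $\gamma(\gamma-1)=(d-1)/4$, inequality (1) gives
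$$d(\sigma'-\sigma)>\frac{(d-1)\theta}{4t}\Big(\frac{1-2\alpha}{1-1/(2\sqrt t)}-(1+4\alpha)\Big)\ge0.$$
The next deletion is therefore also in block $t$, and (3) applies with $c=\gamma$.

**Upper bound: a scalar inequality.** Put $p=d+1$. We may assume $2\le q\le p$, since rank one gives $\kappa=1$. We have $\tau_j=\mu_j\le p/j<1$ at each deletion, so every visited $M_j$ is invertible.

For any $c_1\ge\dots\ge c_q\ge0$,
$$c_1-c_q\le\gamma+\frac1{\sqrt d}\sum_{l=1}^q(c_l^2-c_l).\tag{4}$$
Indeed, $(c_1-\gamma)^2\ge0$ gives $c_1^2-c_1\ge\sqrt d\,c_1-\gamma^2$. Each of the at most $d-1$ middle terms is at least $-1/4$, and the last term is at least $-\sqrt d\,c_q$. Add these bounds and use $\gamma^2+(d-1)/4=\gamma\sqrt d$.

**One window.** Let $\delta(a,b)$ be the logarithm of the condition number of $M_b^{-1/2}M_aM_b^{-1/2}$. It is subadditive over consecutive intervals, and $\log\kappa=\delta(k,n)$.

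Fix $k\le J<J'\le\min(2J,n)$ and put $m=\lfloor\sqrt J\rfloor$. Consider a window $(a,b]\subseteq(J,J']$ of length $m$, and let $g_1\ge\dots\ge g_q$ be the eigenvalues of its matrix $H$. Lemma 3.2(a) gives $g_1\le p/\sqrt J\le1/2$, so
$$\delta(a,b)=\log\frac{1-g_q}{1-g_1}\le g_1-g_q+\frac{p^2}J.$$
Apply (4) with $c_l=bg_l/m$, and then Lemma 3.2(a). Using $m/b\le\log(b/a)$, we obtain
$$\delta(a,b)\le\gamma\log\frac ba+\frac1{\sqrt d}\Big(\frac{2bE}m-m\mu_b\Big)+\frac{5p^2}J.\tag{5}$$

**Averaging over windows.** Choose $r$ uniformly from $\{0,\dots,m-1\}$ and cut $(J,J']$ at the integers congruent to $r$ modulo $m$. The full windows cover all but at most $2m$ indices.

Put $\Delta_i=\mu_i-\mu_{i+1}\ge0$. In a full window, $E=\sum_{i=a}^{b-1}(i-a)\Delta_i$. Here $b\le i+m$ and $i-a=(i-r)\bmod m$. This residue has mean less than $m/2$. Summing over full windows therefore gives
$$\mathbb E\sum\frac{2bE}m\le\sum_{i=J}^{J'-1}(i+m)\Delta_i\le J\mu_J-J'\mu_{J'}+\sum_{i=J+1}^{J'}\mu_i+m\mu_J.$$
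In each full window, $\sum_{a<i\le b}\mu_i-m\mu_b\le m(\mu_a-\mu_b)$, and these differences telescope. Allowing for the uncovered indices,
$$\sum m\mu_b\ge\sum_{i=J+1}^{J'}\mu_i-3m\mu_J.$$
There are at most $2\sqrt J$ full windows, and an uncovered index $j$ has $\delta(j-1,j)\le2p/J$. Summing (5) and taking expectations, we find
$$\delta(J,J')\le\gamma\log\frac{J'}J+\frac{J\mu_J-J'\mu_{J'}}{\sqrt d}+\frac{14p^2}{\sqrt J}.$$
Sum this over $J=k,2k,4k,\dots$ below $n$, with $J'=\min(2J,n)$. The middle terms telescope to at most $p/\sqrt d$, and the last terms total at most $50p^2/\sqrt k$.

**Small $k$.** For $k\ge d+1$, deletions made among at most $150d^2$ points cost a factor $O_d(1)$ by Lemma 3.1. In the lower-bound example, these deletions keep the anchor and can only increase $L/L_S$. If $n<150d^2$, the bound $\kappa\ge1$ suffices. ∎

**Remark 3.5 (Other weights do not repair the subset).** Take the example above with $d\ge2$, $n=Nd+1$ and $k=Kd+1$. Let $M=\sum xx^\top$ over all points, and let $\widehat M$ be any nonnegatively weighted sum over the retained points. Each retained point has $\|\Pi x\|^2\le K^{\sqrt d/2}\|\Pi^\perp x\|^2/(d-1)$, whereas
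$$\frac{\operatorname{tr}\Pi M}{\operatorname{tr}\Pi^\perp M}\ge\frac{N^{\sqrt d/2}}{2\gamma(d-1)}.$$
Hence $\widehat M\preceq M\preceq C\widehat M$ forces $C\ge(n/k)^{\sqrt d/2}/(2\gamma)$.

### 3.1 How precise the oracle must be

**Theorem 3.6 (Approximate oracles).** *Consider a run on a quadratic instance whose visited sets have total sensitivity at most $D$, where $1\le D\le k/4$. With $T=\log(n/k)$,*
$$\log\kappa\le\log\sup\frac L{L_{[k]}}=O\Big(1+\sqrt{DT(1+T)}+\eta DT\Big).$$
*Conversely, for $n\ge k\ge150d^2$, some least-squares run with precision $\eta$ has*
$$\kappa\ge\tfrac12(n/k)^{\max\{\gamma,\ \eta(d-1)/3\}}.$$
*The worst-case exponent for least squares is therefore $\Theta(\sqrt d+\eta d)$.*

*Proof.* We have $\tau_j\le2D/j\le1/2$. For any window,
$$E\le F(a,b):=(b-a)(\mu_a-\mu_b)+\eta\sum_{a<i\le b}\mu_i.$$
Partition $(k,n]$ from the left. End each window at the first $b$ with $F(a,b)>1/8$, or at $n$ if there is none. Lemma 3.2(b) gives $M_b\preceq2M_{b-1}\preceq16M_a$, so it suffices to count the windows.

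At most $T/\log2$ windows have $b>2a$. Since $\sum_{k<i\le n}\mu_i\le DT$, the second term of $F$ exceeds $1/16$ in at most $16\eta DT$ windows. Every other window, except possibly the last, satisfies
$$\frac1{16}<(b-a)(\mu_a-\mu_b)\le2\log\frac ba\cdot a(\mu_a-\mu_b).$$
Over all windows, $\sum\log(b/a)=T$ and
$$\sum a(\mu_a-\mu_b)=k\mu_k-n\mu_n+\sum(b-a)\mu_b\le D(1+T).$$
By Cauchy–Schwarz, there are at most $4\sqrt{2DT(1+T)}$ such windows.

For the converse, Theorem 3.4 supplies exponent $\gamma$, so assume $c=\eta(d-1)/3\ge1$. Take block data with $A_t=t^{c-1}$ and $B_t=1$. Then $\alpha\le c/t\le1/4$ and $\beta=1/t$. By Lemma 3.3, sensitivities in the last block are within a factor
$$1+\frac{2\alpha}{(d-1)\beta}\le1+\frac{2\eta}3$$
of the minimum. The run may always delete from that block, and (3) applies. ∎

### 3.2 When rescoring beats a single pass

**Proposition 3.7 (Size versus error).** *Let $d\ge2$, $n>k\ge150d^2$ and $n\equiv k\equiv1\pmod d$. With $T=\log(n/k)$,*
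$$\log\kappa_d(n,k)=\Theta\Big(\min\big\{dT,\ \sqrt{dT(1+T)}\big\}\Big).$$

*Proof.* For the upper bound, use Lemma 3.1 when $dT\le1$ and Theorem 3.6 otherwise.

For the lower bound, write $k=Kd+1$ and $n=k+Ud$, so that $U/K\ge T$. If $U>K$, then $n\ge2k$ and Theorem 3.4 suffices. Assume $U\le K$ and put
$$\nu=\frac1{11}\sqrt{(d-1)U/K}.$$

If $\nu<1$, then $dT=O(1)$. Take the anchor, $K+Ud$ copies of $(e_1,0)$, and $K$ copies of $(e_l,0)$ for each $l\ge2$. Only copies of $(e_1,0)$ are deleted, so $\kappa=1+dU/K\ge1+dT$.

If $\nu\ge1$, take block data with
$$A_t=e^{\nu t/U},\qquad B_t=e^{-\max(t-K+U,\,0)/U}.$$
For $K<t\le K+U$, we have $\alpha\le2\nu/U\le1/4$ and $\beta\ge1/(15K)$. For $s<t$, put $\theta=\min\{(t-s)/U,1\}$. Then $B_s/B_t-1\ge\theta$ and $1-A_s/A_t\le\nu\theta$, so (1) gives
$$d(\sigma'-\sigma)\ge\theta\Big(\frac{d-1}{30K}-\frac{4\nu^2}U\Big)>0.$$
Every deletion thus comes from the last block. Since $A_{t+U}=e^\nu A_t$, inequality (2) gives $\log\kappa\ge\nu=\Omega(\sqrt{dT})$. ∎

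Put $\Lambda=\log\frac{1+\varepsilon}{1-\varepsilon}$. For $\Lambda\le\sqrt d$ and large $n$, the fraction of points that exact iterated trimming can safely delete on every dataset is therefore $\Theta((\Lambda+\Lambda^2)/d)$. ADUWT with exact sensitivities already deletes at least $\lfloor\varepsilon n/(d+1)\rfloor$ points. At fixed $\varepsilon$, rescoring improves the worst case by at most a constant factor.

The difference appears under heavier compression. In the repeated-vector example with $U=1$, following the initial ranking removes every copy of $(e_1,0)$ after about $n/d$ deletions, and the distortion becomes infinite. With rescoring, halving any dataset of at least $8(d+1)$ points costs only $e^{O(\sqrt d)}$.

## 4 Regularized Models

### 4.1 Kernel Ridge Regression

**Definition 4.1 (KRR setting).** For a feature map $\phi$, let $\ell_i(w)=(y_i-\langle w,\phi(x_i)\rangle)^2$ and $L_\emptyset(w)=\lambda\|w\|^2$. Let $G$ be the kernel matrix and $d_\lambda=\operatorname{tr}\,G(G+\lambda I)^{-1}$ its effective dimension. The penalty stays fixed while scores are computed, so the scores are ridge leverage scores of the labeled data.

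**Proposition 4.2 (Dimension-free bound).** *If $k\ge4(d_\lambda+1)$ and $n\ge2k$, every run satisfies*
$$L_{[k]}\le L\le(n/k)^{O(\sqrt{d_\lambda+1}+\eta d_\lambda)}L_{[k]}.$$
*The order of the exponent is optimal.*

*Proof.* A component of $w$ orthogonal to the data adds the same amount to $L$ and $L_S$, and increases no sensitivity. We may therefore work with the quadratic instance $u_i=(\phi(x_i),-y_i)$, $M_0=\lambda I\oplus0$ on the span of the features plus one label coordinate. Drop that coordinate if all labels vanish.

If $M_j$ is invertible, its total sensitivity is
$$q-\operatorname{tr}M_j^{-1}M_0\le q-\operatorname{tr}M_n^{-1}M_0\le d_\lambda+1.$$
The last step holds because the feature block of $M_n^{-1}$ dominates the inverse of the feature block of $M_n$. Hence $\tau_j\le1/2$, invertibility persists, and Theorem 3.6 applies.

For optimality, use the examples of Theorems 3.4 and 3.6 with the linear kernel. Their deletion orders rest on finitely many strict inequalities, which persist for small $\lambda>0$, and $d_\lambda\to d$ as $\lambda\to0$. ∎

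In [1] the penalty is divided among the points. Evaluating the same subset under that convention costs at most one more factor of $n/k$.

### 4.2 Logistic Regression and Linear SVM

**Definition 4.3 (Classification setting).** For labels $y_i=\pm1$, put $u_i=-y_ix_i$. As in [1], take
$$\ell_i(w)=\psi(\langle u_i,w\rangle)+(\lambda/n)\|w\|^2,\qquad\|w\|\le R,$$
where $\psi(z)=\log(1+e^z)$ or $\psi(z)=\max(0,1+z)$.

**Proposition 4.4 (Compounding is nearly tight).** *Let $h\ge2$ and $D=2h+1$. Let $n=2hN+1$ and $k=2hK+1$, with $N>K\ge4D^2$. For either loss, there are data in $\mathbb R^{h+1}$ and parameters $\lambda,R>0$ such that every exact run visits only sets of total sensitivity at most $D$, and*
$$\kappa\ge\tfrac12(n/k)^{D-2}.$$

For these parameters, Lemma 3.1 gives the upper bound $2(n/k)^D$.

*Proof.* Both choices of $\psi$ are convex and satisfy
$$\max(z,0)\le\psi(z)\le\max(z,0)+1,\qquad\psi(cz)\le c\psi(z)\quad(c\ge1).$$
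Suppose that $u_i=\sum_{j\in S}c_ju_j$ with $c_j\ge0$ and $\sum_jc_j\ge1$. The second property and Jensen's inequality give $\ell_i\le\sum_jc_j\ell_j$, so
$$s_i(S)\le\max_jc_j.\tag{6}$$

Put $g=2h-1$. Let $F_0=0$ and $F_t=\binom{t+g}g$ for $t\ge1$. The differences $f_t=F_t-F_{t-1}$ increase, and $tf_t=gF_{t-1}$ for $t\ge2$. Also put
$$b_t=1+\frac{N-t}{N^2},\qquad Z_t=\sum_{s\le t}b_s\le t+1.$$
Block $t\in[N]$ consists of the $2h$ vectors $f_te_0\pm b_te_l$, for $l\in[h]$. Vectors with the same $l$ and sign form a *class*. Add the anchor $-(N+1)f_Ne_0$, and set $\lambda=R^{-2}$.

Let $S$ consist of the anchor, blocks $1,\dots,t-1$, and a nonempty part of block $t\ge2$. Consider a point of block $s$ whose class has $t'\in\{t-1,t\}$ members in $S$. We claim that its sensitivity is at most $\sigma=b_s/Z_{t'}$.

Give coefficient $\sigma$ to every member of its class, and to the first $t-1$ members of each of the $2h-2$ classes on other axes. This combination agrees with the point in coordinates $1,\dots,h$. Since $\sigma\ge1/(t'+1)$, the coefficients sum to at least $1$. The coordinate along $e_0$ is
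$$\sigma\big(F_{t'}+(g-1)F_{t-1}\big)=\sigma(t'+1)f_t\ge f_s.$$
The anchor cancels the excess with a coefficient at most $\sigma$, so (6) proves the claim. These bounds sum to $1$ within each class. The total sensitivity is therefore at most $2h+1$.

Evaluating at $w=\pm Re_l$, with the sign of the class, shows that the sensitivity tends to $b_s/Z_{t'}$ as $R\to\infty$. Evaluating at $-Re_0$ shows that the sensitivity of the anchor tends to $1$. The smallest limit is $b_t/Z_t$, and it occurs only in block $t$. There are finitely many such sets $S$, so for large $R$ every exact run deletes blocks $N,\dots,K+1$ in order.

Finally, $L/L_S$ tends to $1$ at $-Re_0$. At $Re_0$ it tends to
$$\frac{F_N}{F_K}\ge\Big(\frac N{K+g}\Big)^g\ge\frac34\Big(\frac nk\Big)^{g}.$$
Since $g=D-2$, a sufficiently large $R$ completes the proof. ∎

## 5 Related Work and Discussion

Selection by one ranking of leverage scores was analyzed by Papailiopoulos, Kyrillidis and Boutsidis [2]. Alpay and Alpay [1] treat general losses. For quadratic losses, exact iterated trimming is the classical backward greedy rule for determinant maximization. Reverse iterative volume sampling [3] is a randomized counterpart. Lemma 3.1 is the standard determinant estimate, and we know of no earlier bound on the distortion of this rule with an exponent sublinear in $d$.

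Other selection rules do better. De Hoog and Mattheij [4] and Avron and Boutsidis [5] delete points using the trace of an inverse. Building on the barrier method [6], Kozyrev and Osinsky [7] find a $k$-subset with $\kappa\le n/(\sqrt k-\sqrt d)^2$ in our notation. Theorem 3.4 shows that sensitivity trimming matches this exponent only when $d=1$.

The proof of Lemma 3.2(b) reflects a duality between exact trimming and column-pivoted QR on the orthogonal complement of the data. Kahan's matrix [8] is the classical bad case for pivoted QR. Chen, Liu, He and Dong [9] recently gave superpolynomial examples with orthonormal rows. Under the duality, their examples concern trimming down to a basis as the dimension grows, and do not determine a rate in $n/k$ at fixed dimension. Our block data share with these examples the idea of forcing a greedy order through slowly varying scales.

## 6 Conclusion and Open Problems

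With exact scores, rescoring at every step and the best uniform weight, sensitivity trimming has exponent $(1+\sqrt d)/2$ for least squares. A constant-factor oracle can raise the exponent to order $d$. For logistic and hinge losses, even exact scores leave it within $2$ of the total sensitivity.

**Problem 1: Other norms.** What is the exponent for $\ell_p$ regression with $p\ne2$? Lemma 3.2 relies on the symmetry of a Gram matrix.

**Problem 2: Strong regularization.** Proposition 4.4 uses a large radius and a weak penalty. How does the exponent change when data norms and $\lambda/n$ are fixed?
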